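# Lattice Modeling: The Complexity of Finding Lottery Tickets in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that a random network can be pruned, without training, to imitate a target network. Existence theorems are known for Spiking Neural Networks (SNNs). We study whether the tickets can be found, and show that the answer is governed by the length $g$ of the silences in the input. For every target SNN, a ticket that reproduces all output spikes can be found in time $2^{O(\sqrt g)}$ times a polynomial. Conversely, a polynomial-time method would solve worst-case lattice problems. This holds even if the target is one known neuron with two inputs and the method chooses the architecture, although tickets exist at depth two and width $O(g)$. If the ticket may answer $p$ steps after the silence, we obtain an equivalence. For decay factor $1/2$, tickets with latency $O(g^{\alpha/(1+\alpha)})$ can be found in polynomial time if and only if the shortest independent vectors problem can be approximated within $2^{O(n^\alpha)}$ in polynomial time. The LLL algorithm gives latency $3\sqrt g$, and any smaller exponent would be a breakthrough in lattice reduction.

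## 1 Introduction

Spiking Neural Networks (SNNs) save energy because they are event-driven. When no spike arrives, no neuron fires and the membrane potentials simply decay. Pruning is a standard way to fit such networks onto neuromorphic hardware.

The Lottery Ticket Hypothesis [2] and its strong version (SLTH) [3] suggest that pruning can even replace training. For Artificial Neural Networks (ANNs), SLTH is a theorem [4, 5]. Yao et al. [1] extended it to SNNs. They observed that a small change of weights alters a spike only if the membrane potential lies in a *crisis neighborhood* of the threshold, and they used a density assumption to make this event rare. They then searched for tickets with edge-popup, and proposed a pruning criterion based on firing probability.

This leaves open whether any efficient method can find the tickets of an SNN. For norm-bounded ANNs the question is easy once the target is known, since the proof in [4] is an algorithm that is polynomial in the size and the inverse error. We show that SNNs behave differently.

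There are two obstacles. First, a lower bound must cover every architecture and every mask, including masks that look nothing like the target. Second, an upper bound must cover inputs that do fall into the crisis neighborhood. We handle both by studying silence. After $g$ silent steps, all that a network knows about its past is stored in potentials of size $2^{-\Theta(g)}$. To use this information, some neuron *must* enter a crisis neighborhood of that size. Its spike history is then a short integer relation among the random weights.

**Informal version of Theorems 4.1, 5.4 and 6.3.** *Every target SNN has an exact ticket in a random SNN of polynomial size. If silences last at most $g$ steps, a ticket can be found in time $2^{O(\sqrt g)}$ times a polynomial. Under a subexponential lattice assumption, time $2^{g^{a}}$ does not suffice for any $a<1/3$. For decay factor $1/2$ and rational $0<\alpha\le1$,*

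$$
\begin{array}{c}\text{tickets that recall a cue with latency } O(g^{\alpha/(1+\alpha)})\\ \text{can be found in polynomial time}\end{array}
\iff
\begin{array}{c}\text{SIVP can be approximated within } 2^{O(n^\alpha)}\\ \text{in polynomial time.}\end{array}
$$

Our contributions are the following.

- We introduce a lattice modeling method, which turns any ticket that remembers across a silence into a short lattice vector (Section 3).
- We prove a gap between the existence of tickets and the ability to find them. The hardness holds for all depths and all pruning methods, and extends to typical targets (Section 4).
- We show that silence is the only obstruction. In particular, one pacemaker input lets exact tickets for every target be found in polynomial time (Section 5).
- We give a pruning method based on lattice reduction, and prove that improving its latency exponent is equivalent to improving the exponent of LLL (Section 6).

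## 2 Related Work

**Lottery tickets.** Pensia et al. [5] obtained logarithmic overparameterization from Lueker's theorem on random subset sums [10]. Kumar and Natale [6] treat exact tickets with quantized weights. Tickets in SNNs were studied experimentally in [8] and theoretically in [1]. Our embeddings combine the virtual neuron of [1] with the subset sums of [5].

Extracting tickets is regarded as a central difficulty [7]. The hardness noted in [4, 5] is inherited from learning an unknown target on worst-case data. In our result the target is known and has two weights, and the difficulty comes from the random initialization.

**Computation in spiking neural networks.** Hundrieser et al. [9] build logic gates, counters and memories from feedforward spiking neurons in continuous time, with freely chosen weights. Our gadgets in Section 5 are of the same kind. We additionally need to bound their tolerance to weight errors and to measure the lengths of silences.

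**Subset sums and lattices.** Lemma 5.2 uses the pairing idea of Karmarkar and Karp [11] and of dense subset-sum algorithms [12]. Vafa and Vaikuntanathan [13] derived the hardness of random number partitioning from lattice problems. Packing a lattice instance into one dimension goes back to [14, 15], and treating carries as small errors appears in [22]. We use a variant of these ideas in Theorem 3.5. Solving Diophantine approximation by lattice reduction is due to [19, 20]. What is new here is that every ticket must solve such a problem, and that the leak can turn a solution back into a ticket.

## 3 Lattice Modeling for Spiking Neurons

**Leaky Integrate-and-Fire networks.** We use the model of [1] with reset potential $0$:

$$
u_i^t=h_i^{t-1}+\sum_j w_{ij}s_j^t,\qquad s_i^t=\mathbf 1[u_i^t\ge\theta],\qquad h_i^t=\beta u_i^t(1-s_i^t),\qquad h_i^0=0 .
$$

A network is any directed acyclic graph of such neurons, fed by binary input channels. As in [1], there are no biases, and spikes cross the network within one timestep. The threshold $\theta$ and the decay factor $\beta$ are fixed rationals in $(0,1)$, with denominators $q'$ and $q$ respectively. Constants may depend on them. Logarithms are to base 2.

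A timestep is *active* if some input spikes, and *silent* otherwise. A *task* is a set of inputs together with required outputs at specified timesteps.

**Definition 3.1 (Pruning Scheme).** A pruning scheme is a classical randomized algorithm that is given a task and first outputs an architecture. The weights are then drawn independently from $\mathrm U[-1,1]$. The scheme reads binary digits of the weights, at unit cost per digit, and outputs a mask. It succeeds if the masked network performs the task. Unless stated otherwise, it must succeed with probability at least $1/2$.

The number of weights is at most the running time. Edge-popup, magnitude pruning and the criterion of [1] are pruning schemes when their masks are applied to the initial weights.

**Definition 3.2 (Memory Across Silence).** A task has *$(g,p)$-memory* if it contains two inputs $(P,0^g,Y)$ and $(P',0^g,Y)$ that require different outputs at some step of $Y$. Here $0^g$ denotes $g$ silent steps and $Y$ has $p$ steps.

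**Lattice problems.** Let $\lambda_i(\Lambda)$ be the least radius of a ball about the origin that contains $i$ linearly independent vectors of the lattice $\Lambda$.

- $\mathrm{SIVP}_\gamma$ gives a basis of an $n$-dimensional lattice. It asks for $n$ independent lattice vectors of length at most $\gamma\lambda_n(\Lambda)$.
- $\mathrm{SIS}(n,m,Q,Z)$ gives a uniform matrix $A\in\mathbb Z_Q^{n\times m}$. It asks for a nonzero $z\in\mathbb Z^m$ with $Az\equiv0\pmod Q$ and $\|z\|_2\le Z$.

**Lattice modeling of spiking neurons.** We first show that memory forces a crisis. We then read an integer relation off the crisis, and finally interpret the relation as a lattice vector. The proofs are in Appendix B.

**Lemma 3.3 (Forced Crisis).** *Suppose a network with at most $M$ weights, all in $[-1,1]$, performs a task with $(g,p)$-memory. Then, in its run on $Y$ alone, some neuron at some step satisfies*

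$$|u-\theta|\le\rho:=\frac{M\beta^{g+1}}{1-\beta}.$$

**Lemma 3.4 (Integer Relation).** *Suppose that network is obtained by masking a weight vector $w\in[-1,1]^M$. Put $Z_0=q'q^{p-1}M/(1-\beta)$. From $w$, the mask and $Y$, one can compute in polynomial time a vector $z\in\mathbb Z^M$ with*

$$\|z\|_1\le Z_0,\qquad \bigl|\langle z,w\rangle-q'q^{p-1}\theta\bigr|\le3Z_0\beta^{g+1}.$$

**Theorem 3.5 (Tickets Give Short Vectors).** *Suppose a pruning scheme uses at most $M$ weights and time $t_0$, and succeeds with probability $\varepsilon$ on a task with $(g,p)$-memory. Let $Q\ge2$ be a power of two such that*

$$3Z_0\beta^{g+1}\le Q^{-n}.\tag{1}$$

*Then, given the task and $Y$, one can solve $\mathrm{SIS}(n,M+n,Q,3\sqrt n\,Z_0)$ with probability at least $\varepsilon/4$ in time $\mathrm{poly}(t_0,M,g,p,n\log Q)$.*

## 4 Proving the Hardness of Finding Lottery Tickets

**The recall task.** The task $\mathrm{Recall}(g,p)$ has a *cue* channel and a *go* channel. At step 1 the cue either spikes or does not. Then come $g$ silent steps, followed by $p$ steps on which the go channel spikes. At the last step, the output must spike exactly when the cue was absent. We call $p$ the *latency*.

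A single neuron performs this task, with cue weight $-\theta$ and go weight $\theta/(1+\beta+\dots+\beta^{p-1})$. There are only two inputs, so a mask that fails has accuracy at most $1/2$.

**Assumptions.** We use two hardness assumptions.

- **(H1)** For no polynomial $\gamma$ does $\mathrm{SIVP}_\gamma$ have a randomized polynomial-time algorithm.
- **(H2)** For every rational $0<\kappa<1/2$, with $\ell=\lceil n^\kappa\rceil$, no algorithm solves $\mathrm{SIS}(n,2^\ell,2^{3\ell},2^\ell)$ with constant probability in time $2^{O(\ell)}$.

(H1) is the basic worst-case assumption of lattice cryptography. (H2) is an average-case counterpart of the subexponential assumption in [13].

**Theorem 4.1 (Existence Without Efficient Search).**

*(a) With probability at least $1-\delta$, a random two-layer network of width $O(g+p+\log(1/\delta))$ contains a ticket for $\mathrm{Recall}(g,p)$.*

*(b) Under (H1), $\mathrm{Recall}(g,1)$ has no pruning scheme with time $\mathrm{poly}(g)$, even with success probability $1/\mathrm{poly}(g)$.*

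*(c) Under (H2), it has no pruning scheme with time $2^{g^a}$ for any $a<1/3$.*

*Parts (b) and (c) hold for every family of tasks with $(g,1)$-memory whose descriptions and suffixes $Y$ are computable in time $\mathrm{poly}(g)$.*

The target need not be tuned for this to happen. Almost every wide neuron with weights in the range used in [1] has long memory on some input.

**Corollary 4.2 (Typical Targets).** *Draw the $N$ weights of one neuron independently from $\mathrm U[-1/\sqrt N,1/\sqrt N]$. Consider the task of reproducing its spikes on all inputs of $N$ timesteps. For a constant $c>0$, this task has $(\lfloor cN\rfloor,1)$-memory with probability $1-e^{-\Omega(N)}$. If (H1) holds against non-uniform algorithms, no $\mathrm{poly}(N)$-time scheme that is given the target succeeds with probability $1/2$.*

The proofs are in Appendix C. These results do not contradict [1], whose density assumption makes the relevant inputs rare.

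## 5 Searching Winning Tickets for Arbitrary Targets

We now show that the size of the target and the number of timesteps cost only polynomial factors. We first construct a *design*, that is, a network with chosen weights in $[-3,3]$, and then carve it out of a random network. A design has *tolerance* $\eta$ if it still works when each weight is changed by at most $\eta$. The proofs are in Appendix D.

*Step 1: Give each weight a private pool.* A neuron with a single input of weight at least $\theta$ copies that input exactly. Many such copies provide many independent weights for one signal.

**Lemma 5.1 (Pools).** *Consider a layered graph with $D$ layers of edges and at most $n$ nodes per layer. Take a fully connected random network with $2D$ layers and width $Cn(m+\log(nD/\delta))$. With probability at least $1-\delta$, one can assign to each edge a pool of $m$ weights such that:*

*(i) all pool elements are independent and distributed as $\mathrm U[-1,1]$;*

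*(ii) for any choice of a subset of each pool, an explicit mask realizes the network on the graph whose weights are the corresponding subset sums.*

*Step 2: Find accurate subset sums.*

**Lemma 5.2 (Pairing).** *Let $b\ge1$ and $\tau\in[-3,3]$. Given $m=2^{O(\sqrt b)}\log(2/\delta)$ independent $\mathrm U[-1,1]$ numbers, a $\mathrm{poly}(m)$-time algorithm finds, with probability at least $1-\delta$, a subset whose sum is within $2^{-b}$ of $\tau$.*

*Step 3: Compute and remember with limited precision.* Let $e$ be a spike train whose consecutive spikes, called *events*, are at most $\Gamma$ steps apart. A train is *synchronous* if it spikes only at events.

**Lemma 5.3 (Gates and Delays).** *Given $e$, the following have designs with tolerance $\eta=\theta(1-\beta)\beta^{2\Gamma}/8$ and synchronous outputs.*

*(i) Any Boolean circuit, applied at each event to synchronous trains. The design has size linear in that of the circuit.*

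*(ii) For synchronous $a$ and $1\le j\le\Gamma$, the train $\mathrm{Prev}_j(a)$. It spikes at an event exactly when the previous event exists, is at most $j$ steps earlier, and carried a spike of $a$. The design has constant size.*

*Step 4: Reproduce the target.* Repeated delays make the whole input history available at each event, and a circuit computes the target's output from it. Only $O(g+1)$ bits of precision are needed, however close the target's potentials come to its threshold.

For $g\le T$, let $\mathcal S_g\subseteq\{0,1\}^{N\times T}$ be the set of inputs in which at most $g$ silent steps separate consecutive active steps.

**Theorem 5.4 (Exact Tickets for All Targets).** *Let $\hat G$ be an SNN with $N$ inputs and rational weights, of total description length $s\ge N$.*

*(a) With probability at least $1-\delta$, a fully connected random network of suitable depth and width, both $\mathrm{poly}(s,T,\log(1/\delta))$, contains a sub-network $\tilde G$ with $\tilde G(S)=\hat G(S)$ for all $S\in\{0,1\}^{N\times T}$.*

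*(b) A pruning scheme with running time*

$$2^{O(\sqrt g)}\cdot\mathrm{poly}(s,T,\log(1/\delta))$$

*finds, with probability at least $1-\delta$, a sub-network with $\tilde G(S)=\hat G(S)$ for all $S\in\mathcal S_g$.*

**Pacemakers.** Add one input channel that spikes every $g+1$ steps and is ignored by the target. Every input then belongs to $\mathcal S_g$. So a pacemaker of period $O(\log^2(sT))$ lets us find, in polynomial time, tickets that are exact on all inputs.

Under (H2), period $(\log T)^{3+\epsilon}$ is not enough, even for the two-input neuron. Indeed, placing the cue and the go spike on consecutive pacemaker ticks gives a task with $(g,1)$-memory, and Theorem 4.1(c) applies.

## 6 Pruning Based on Lattice Reduction

**Discussion.** A pacemaker spends spikes during the silence. The other option is to answer later. Latency enters Theorem 3.5 only through the coefficient bound $Z_0=M\cdot2^{O(p)}$, and relations with larger coefficients are easier to find. We show that a ticket can exploit this. Throughout this section $\beta=1/2$, a common choice in practice.

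**Pruning method design.** Suppose a synapse of weight $w$ receives the $p$ binary digits of an integer $k$, least significant first. By the last step it has contributed $2^{1-p}kw$ to the potential. The leak thus multiplies a random weight by an integer of our choice. We use lattice reduction to choose these integers so that the potential ends just above the threshold. The proofs are in Appendix E.

**Lemma 6.1 (Read-out).** *Suppose we have an algorithm for $\mathrm{SIVP}_\gamma$ in dimension $d\ge2$ with success probability $2/3$, and*

$$p\ge2\log\gamma+\frac{2(g+4)}d+6\log d+12.\tag{2}$$

*Put $\omega=\theta/(8d)$ and $\theta^*=\theta+2^{-g-p-2}$. Let $w_1,\dots,w_d$ be independent and uniform on $[\omega,2\omega]$. A polynomial-time procedure with one call to the algorithm reports success with probability at least $1/3$. After a success, given any $w_0$ with $|\theta^*-w_0-\sum_{j\ge1}w_j|\le\omega/2$, it computes integers $0\le k_j<2^p$ such that*

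$$\theta<w_0+2^{1-p}\sum_{j=1}^dk_jw_j<\theta+2^{-g-p-1}.\tag{3}$$

The *delayed-response task* for a Boolean circuit $f$ has the same timing as $\mathrm{Recall}(g,p)$. Its cue is any $x\in\{0,1\}^N$, and the required output at the last step is $f(x)$.

**Theorem 6.2 (Pruning by LLL).** *For all sufficiently large $g$ and all $p\ge3\sqrt g$, every delayed-response task has a pruning scheme with success probability $1-\delta$ and time $\mathrm{poly}(g,p,N,|f|,\log(1/\delta))$.*

The next theorem needs no hardness assumption.

**Theorem 6.3 (Equivalence).** *Let $\alpha\in(0,1]$ be rational. The following are equivalent.*

*(i) For some integer $C$ and all large $g$, $\mathrm{Recall}(g,\lceil Cg^{\alpha/(1+\alpha)}\rceil)$ has a polynomial-time pruning scheme.*

*(ii) For some integer $C$ and all large $g$, all delayed-response tasks with that latency have a polynomial-time pruning scheme.*

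*(iii) For some $\gamma=2^{O(n^\alpha)}$, a randomized polynomial-time algorithm solves $\mathrm{SIVP}_\gamma$ on all lattices.*

For $\alpha=1$ all three statements hold. No algorithm as in (iii) is known for any $\alpha<1$. If none exists, then $1/2$ is exactly the latency exponent of efficient pruning, whereas tickets with latency one exist at width $O(g)$.

## 7 Conclusions

In SNNs, having a winning ticket and being able to find it are different properties, even when the target is trivial to write down. The difference comes from silence, the same feature that makes these networks economical. It can be removed by spending spikes on a pacemaker or, for delayed-response tasks, by waiting about $\sqrt g$ steps.

The results have limits. They concern the exact, noiseless, feedforward model of [1]. With fixed-precision potentials, the target itself forgets across long silences. Our algorithms use networks of polynomial depth, while the lower bounds hold at every depth.

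Two questions remain. At latency one, the exponents $1/3$ and $1/2$ do not meet, and the same gap appears for random number partitioning [13]. Also, the lower bound holds for every rational $\beta$, but we have proved the matching latency algorithm only for $\beta=1/2$.

## A Notations and Cited Results

| Symbol | Definition |
|---|---|
| $\theta,\ \beta$ | Threshold and decay factor, with denominators $q'$ and $q$ |
| $u,\ h$ | Membrane potential and stored state |
| $g,\ p$ | Length of the silence and latency |
| $N,\ T$ | Number of input channels and of timesteps |
| $M$ | Number of weights in the random network |
| $\hat G,\ \tilde G$ | Target network and pruned network |
| $Q,\ Z$ | SIS modulus and norm bound |
| $\gamma$ | SIVP approximation factor |

**Fact A.1** ([10]; see also [5]). If $m\ge C\log(2/\min(\eta,\delta))$, then with probability at least $1-\delta$, every $\tau\in[-3,3]$ is within $\eta$ of a subset sum of $m$ independent $\mathrm U[-1,1]$ numbers. The usual statement is for $[-1/2,1/2]$, and splitting the numbers into six groups gives this form.

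**Fact A.2** ([16, 17]; see [18, Theorem 4.1.2]). For each polynomial $m(n)$ there is a polynomial $F$ with the following property. Suppose $Q\ge ZF(n)$ and $\log Q\le\mathrm{poly}(n)$. If $\mathrm{SIS}(n,m,Q,Z)$ can be solved in polynomial time with probability $1/\mathrm{poly}(n)$, then $\mathrm{SIVP}_{ZF(n)}$ can be solved on every lattice in randomized polynomial time.

**Fact A.3** ([19]). LLL solves $\mathrm{SIVP}_\gamma$ in dimension $d$ in polynomial time, with $\gamma=2^{(d-1)/2}$.

**Fact A.4** ([21]). A full-rank lattice $\Lambda\subset\mathbb R^d$ and its dual $\Lambda^*$ satisfy $\lambda_d(\Lambda)\lambda_1(\Lambda^*)\le d$.

## B Proofs of Lattice Modeling

**Proof of Lemma 3.3.** Every input current has absolute value at most $M$, so $|h|\le\beta M/(1-\beta)$ at all times. Also $h<\theta$ at all times. By induction along a topological order, at a silent step no neuron receives a current or fires. Hence $|h|\le\rho$ for every neuron after $g$ silent steps.

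The two runs in Definition 3.2 have different outputs during $Y$. So at least one of them differs, during $Y$, from the run on $Y$ alone. Order the pairs (step, neuron) by time and then topologically. Take the first pair at which these two runs have different spikes.

During $Y$, this neuron has received the same currents in both runs, including at the present step, and has been reset at the same earlier steps. Its two potentials therefore differ by at most $\rho$. One is below $\theta$ and the other is at least $\theta$, so both are within $\rho$ of $\theta$. ∎

**Proof of Lemma 3.4.** Truncate each weight to accuracy $\beta^{g+1}$. Simulate the masked network on $Y$, in the order used above. Stop at the first pair whose computed potential is within $2\rho$ of $\theta$.

As long as all earlier computed spikes are correct, a computed potential is within $M\beta^{g+1}/(1-\beta)=\rho$ of the true one. If we do not stop at it, its spike is correct too. By Lemma 3.3 we stop at some pair. The true potential $u$ there satisfies $|u-\theta|\le3\rho$.

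Let $r$ be the step of this pair. Let $r_0<r$ be the last earlier step at which the neuron fired, or $0$ if there is none. Then $u=\langle c,w\rangle$, where

$$c_j=\sum_{t=r_0+1}^{r}\beta^{r-t}s_j^t$$

if $j$ is an unmasked edge into the neuron, carrying the train $s_j$, and $c_j=0$ otherwise. The simulation has determined these spikes.

Since $r-t\le p-1$, the vector $z=q'q^{p-1}c$ is integral. Since $0\le c_j\le1/(1-\beta)$, we have $\|z\|_1\le Z_0$. Multiplying $|u-\theta|\le3\rho$ by $q'q^{p-1}$ gives the second bound. ∎

**Proof of Theorem 3.5.** Write the SIS matrix as $[A'\mid H]$, where $H$ is $n\times n$. With probability greater than $1/4$, the matrix $H$ is invertible modulo 2, and hence modulo $Q$. Conditionally on this, $A=H^{-1}A'$ is uniform. For $1\le j\le M$, put

$$y_j=\sum_{i=1}^nA_{ij}Q^{-i}+\xi_jQ^{-n},\qquad w_j=y_j-b_j .$$

Here $A_{ij}\in\{0,\dots,Q-1\}$, and $\xi_j\in[0,1)$ and $b_j\in\{0,1\}$ are fresh and uniform. The $w_j$ are independent and distributed as $\mathrm U[-1,1]$, and their digits can be generated on demand.

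Run the scheme with these weights, treating any unused weight as masked. If it succeeds, apply Lemma 3.4. The number $q'q^{p-1}\theta$ is a positive integer, so (1) forces $z\ne0$. It also gives

$$\langle z,y\rangle\in\mathbb Z+\zeta\qquad\text{with }|\zeta|\le Q^{-n}.$$

For each $i$ we have $Q^iy_j\equiv A_{ij}+r_{ij}\pmod Q$ for some real $r_{ij}\in[0,1)$. Multiplying the last display by $Q^i$ yields

$$(Az)_i\equiv Q^i\zeta-\sum_jz_jr_{ij}\pmod Q .$$

The right-hand side is therefore an integer. Call it $-z'_i$, and note that $|z'_i|\le Z_0+1$. Then $Az+z'\equiv0$, so $A'z+Hz'\equiv0\pmod Q$. The vector $(z,z')$ is nonzero, and its norm is at most $Z_0+\sqrt n(Z_0+1)\le3\sqrt n\,Z_0$. ∎

## C Proofs of Hardness

**Proof of Theorem 4.1.** (a) Put

$$w^*=\frac{\theta}{1+\beta+\dots+\beta^{p-1}}\ge\theta(1-\beta),\qquad \eta=\frac{\theta(1-\beta)^2\beta^{g+p}}4 .$$

Lemma 5.1 with $D=1$ and Fact A.1 give, at the stated width, a go weight in $[w^*,w^*+2\eta]$ and a cue weight at most $-3\theta/4$.

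The excess in the go weight raises any potential by at most $2\eta/(1-\beta)=\theta(1-\beta)\beta^{g+p}/2$. This is less than $w^*\beta^{p-1}$, so the neuron does not fire before the last step. Without the cue, it fires at the last step. The cue lowers the last potential by at least $3\theta\beta^{g+p}/4$, which is more than the excess, so it prevents the spike.

(b) Given $n$, put $g=n^2$ and $p=1$. Then $M$ and $Z=3\sqrt n\,Z_0$ are polynomial in $n$. Let $Q$ be the least power of two that is at least $ZF(n)$, with $F$ from Fact A.2. Since $n\log Q=O(n\log n)$, condition (1) holds for large $n$. Theorem 3.5 and Fact A.2 now contradict (H1).

(c) Choose a rational $\kappa<1/2$ with $a<\kappa/(1+\kappa)$. Given $n$, put $\ell=\lceil n^\kappa\rceil$, $Q=2^{3\ell}$ and $g=Cn\ell$. Then $g^a=o(\ell)$, so $M+n$ and $3\sqrt n\,Z_0$ are at most $2^\ell$ for large $n$. Condition (1) holds if $C$ is a large enough integer. Apply Theorem 3.5 to the first $M+n$ columns, and pad the solution with zeros. This contradicts (H2).

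The proofs of (b) and (c) use only $(g,1)$-memory and the ability to compute the task and $Y$. ∎

**Proof of Corollary 4.2.** Write the weights as $X_j/\sqrt N$, so that the threshold for the $X_j$ is $\theta\sqrt N$. With probability $1-e^{-\Omega(N)}$, the first half of the $X_j$ contains a value at most $-1/2$ and at least $N/32$ values in $[1/4,1/2]$. Use the former as the cue. For large $N$, some of the latter sum to within $1/2$ of $\theta\sqrt N$.

Apply Fact A.1 to the second half, with $\eta=\delta=2^{-c_1N}$ for a small constant $c_1$. This completes the sum to a value in $[\theta\sqrt N,\theta\sqrt N+2\eta]$. Let $Y$ be the single step on which exactly the channels of this sum spike.

Without the cue, the neuron fires on $Y$. A cue followed by $g$ silent steps lowers the rescaled potential by at least $\beta^{g+1}/2$. For $g=\lfloor cN\rfloor$ and small $c$, this exceeds $2\eta$, so the neuron does not fire. Padding both inputs with initial silence proves the first claim.

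Now suppose a scheme succeeds with probability $1/2$. By averaging, for each large $N$ there is a target with this memory on which it succeeds with probability at least $1/4$. Supply $Y$ and the polynomially many digits of this target that the scheme can read as advice. The proof of Theorem 4.1(b), with $N=\lceil n^2/c\rceil$, then applies. ∎

## D Proofs of Ticket Search

**Proof of Lemma 5.1.** Represent the nodes of the graph by fixed neurons in the even layers of the random network, with the inputs as layer 0. Split each odd layer into $n$ equal blocks, one for each node $j$ of the preceding layer.

Each neuron in block $j$ has weight at least $\theta$ from the representative of $j$ with probability $(1-\theta)/2$. By Chernoff's bound and a union bound, with probability at least $1-\delta$ every block contains $m$ such neurons. Keep the first $m$ of them and mask their other inputs. They reproduce the train of $j$ exactly.

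The pool of an edge $j\to i$ consists of the weights from these $m$ neurons to the representative of $i$. Different pools are disjoint, and their selection depends only on weights entering odd layers. This gives (i). Keeping the chosen subsets and masking all remaining weights gives (ii). ∎

**Proof of Lemma 5.2.** By splitting the numbers into three groups and increasing $b$ by 2, we may assume $|\tau|\le1$. Put $J=\lceil\sqrt b\rceil$, $R=2^J$ and $\sigma_i=(2R)^{-i}$. Then $\sigma_J\le2^{-b}$.

At stage $i$ we hold a residual target $\tau_i$ with $|\tau_i|\le\sigma_i$, starting from $\tau_0=\tau$. We also hold a list of $m_i=m/64^i$ independent $\mathrm U[-\sigma_i,\sigma_i]$ numbers, independent of $\tau_i$. They are sums of disjoint sets of original numbers not yet placed in the solution. Split the list into quarters.

*Reducing the residual.* Each number in the first quarter is within $\sigma_{i+1}$ of $\tau_i$ with probability at least $1/(4R)$. Put the first such number into the solution, and subtract it to obtain $\tau_{i+1}$.

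*Building the next list.* Partition $[-\sigma_i,\sigma_i]$ into $R$ intervals $I$, with length $4\sigma_{i+1}$ and centers $c_I$. Assign a number $X$ of the second quarter to $I$ if $X\in I$. Assign a number $X'$ of the third quarter to $I$ if $|X'+c_I|\le\sigma_{i+1}$. These events have probabilities $1/R$ and $1/(2R)$. With high probability, each interval receives at least $m_i/(16R)$ numbers of each kind. Pair them in index order, which gives at least $m_i/16$ pairs.

Condition on the assignments and on the third quarter. The sums $X+X'$ are then independent. Each is uniform on an interval of length $4\sigma_{i+1}$ that contains $[-\sigma_{i+1},\sigma_{i+1}]$. Accept a sum if it lies in this smaller interval. This has probability $1/2$, and the accepted sums are independent and uniform there. With high probability there are at least $m_i/64$ of them, and we keep the first $m_i/64$.

By Chernoff's bound, a stage fails with probability at most $(2R+2)e^{-\Omega(m_i/R)}$. So $m=64^J\cdot CR\lceil\log(2JR/\delta)\rceil$ suffices for all $J$ stages.

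Finally, each comparison involves a number whose conditional density is at most $2^{O(b)}$. Hence $O(b+\log(m/\delta))$ digits of each original number decide all comparisons, except with probability $\delta$. Rescaling $\delta$ completes the proof. ∎

The same remark on digits applies to the other comparisons of random weights made by our schemes.

**Proof of Lemma 5.3.** A neuron with synchronous inputs is synchronous, because $h<\theta$. All claims below allow an error of $\eta$ in each weight.

*OR.* Give each input the weight $2\theta$. The neuron fires exactly when some input does, and its state stays $0$. This holds for arbitrary trains. With one input, the neuron is a relay.

*NOT.* Give $e$ the weight $2\theta$ and $a$ the weight $-2\theta$. When both spike, the current is at most $2\eta$ in absolute value. Such currents accumulate to at most $2\eta/(1-\beta)\le\theta/4$, so they cause no spike. When only $e$ spikes, the potential is at least $2\theta-\eta-\theta/4>\theta$. Together with OR, this proves (i).

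*Halving.* Put $y=\beta^{2\Gamma}$, and give a single input the weight $\theta(1-y/4)$. The perturbed weight $w$ satisfies $w<\theta$ and

$$w(1+y)\ge\theta(1-3y/8)(1+y)\ge\theta .$$

So if consecutive input spikes are at most $2\Gamma$ steps apart, the neuron fires on every second one.

Number the events $1,2,\dots$. Halving $e$ selects the even events, and NOT then selects the odd ones. Halving these two trains selects the events congruent to $0$ and to $3$ modulo 4. Using (i), we obtain trains $\phi_r$, for $r\in\mathbb Z_4$, that mark the events congruent to $r$.

*Memory.* For each $r\in\mathbb Z_4$, take a neuron $K_r$ with three inputs:

| Role | Input | Weight |
|---|---|---|
| clear | $\phi_{r-1}$ | $3$ |
| write | $a\wedge\phi_r$ | $-1$ |
| read | $\phi_{r+1}$ | $\theta+\beta^j(1+\beta)/2$ |

By induction over the cycles, its state is always at least $-1-\eta$. Each clear event therefore makes it fire, and the state is $0$ before each write event.

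Consider a read event. If no spike was written at the previous event, or there is no previous event, then $K_r$ fires. Otherwise, let $\Delta$ be the number of steps since the write. The potential is within $2\eta$ of

$$\theta+\beta^j(1+\beta)/2-\beta^{\Delta}.$$

This number is at most $\theta-\beta^j(1-\beta)/2$ if $\Delta\le j$. It is at least $\theta+\beta^j(1-\beta)/2$ if $\Delta>j$. Since $2\eta<\beta^j(1-\beta)/2$, we conclude that

$$\mathrm{Prev}_j(a)=\bigvee_{r\in\mathbb Z_4}(\phi_{r+1}\wedge\neg K_r).$$

This proves (ii). ∎

**Proof of Theorem 5.4.** Let $e$ be the OR of all inputs, and put $\Gamma=g+1$. On $\mathcal S_g$, Lemma 5.3 applies, and $\mathrm{Prev}_\Gamma$ delays a synchronous train by exactly one event.

The *record* of an event consists of its $N$ input bits and the $\Gamma$ bits $\mathrm{Prev}_j(e)$. The latter give the distance to the previous event in unary, and they all vanish at the first event. Apply $\mathrm{Prev}_\Gamma$ to the record repeatedly, $T-1$ times. At each event, the resulting $(N+\Gamma)T$ bits describe the whole input since its first spike.

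Initial silence leaves $\hat G$ in the zero state, so these bits determine its current output. Exact rational simulation computes this output in time $\mathrm{poly}(s,T)$. Hence a Boolean circuit of polynomial size, constructible in polynomial time, computes it. Implement the circuit by Lemma 5.3(i). At silent steps, neither the design nor $\hat G$ fires.

The design therefore agrees with $\hat G$ on $\mathcal S_g$. It has size $\mathrm{poly}(s,T)$ and tolerance $2^{-O(g+1)}$. Insert relays to make it layered and free of parallel edges, and apply Lemma 5.1.

For (b), realize each weight by Lemma 5.2 with $b=O(g+1)$. For (a), take $g=T$ and use Fact A.1 instead. In both cases, a union bound over the edges completes the proof. ∎

## E Proofs of Pruning Based on Lattice Reduction

**Proof of Lemma 6.1.** Put $K=2^{g+p+3}$ and $R=2^p/(8d)\ge1$. For $j\ge2$, let $a_j=w_j/w_1\le2$, and compute a rational $a'_j$ with $|a'_j-a_j|\le1/(24dK^2)$. Define

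$$\Lambda=\Bigl\{\Bigl(z_2,\dots,z_d,\;K\bigl(z_1+\textstyle\sum_{j\ge2}z_ja'_j\bigr)\Bigr):z\in\mathbb Z^d\Bigr\}.$$

Run the SIVP algorithm on $\Lambda$. Report success if it returns $d$ independent lattice vectors, all shorter than $2R/d$.

*Probability of success.* The dual lattice consists of the vectors

$$(\nu_2-\nu a'_2,\ \dots,\ \nu_d-\nu a'_d,\ \nu/K),\qquad \nu,\nu_2,\dots,\nu_d\in\mathbb Z .$$

Put $\mu=(2K)^{-1/d}/12$, and suppose a nonzero dual vector has length at most $\mu$. Then $\nu\ne0$, and up to sign $1\le\nu\le\mu K$. Since $K|a'_j-a_j|\le\mu$, every $\nu a_j$ is within $2\mu$ of an integer.

Given $w_1$, the numbers $\nu a_j$ are independent, and each is uniform on an interval of length at least $1/2$. So each is within $2\mu$ of an integer with probability at most $12\mu$. Therefore

$$\Pr[\lambda_1(\Lambda^*)\le\mu]\le\mu K(12\mu)^{d-1}\le K(12\mu)^d=\tfrac12 .$$

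By Fact A.4, with probability at least $\frac12\cdot\frac23$ the algorithm returns vectors of length at most $12d\gamma(2K)^{1/d}$. This is less than $2R/d$ provided that

$$p>\log48+3\log d+\log\gamma+\frac{g+p+4}d .$$

Since $d\ge2$, this follows from (2).

*Choosing the integers.* Put

$$\tau=\frac{2^{p-1}}{w_1}\Bigl(\theta^*-w_0-\sum_{j\ge1}w_j\Bigr),\qquad\text{so that }|\tau|\le2^{p-2}.$$

Compute a rational $\tau'$ within $1/K$ of $\tau$. Express $(0,\dots,0,K\tau')$ in terms of the $d$ returned vectors, and round the coefficients to the nearest integers. This gives a lattice point at distance less than $R$. Its coordinates $z$ satisfy $|z_j|<R$ for $j\ge2$, and

$$\Bigl|z_1+\sum_{j\ge2}z_ja_j-\tau\Bigr|\le\frac RK+\frac{dR}{24dK^2}+\frac1K\le\frac{3R}K<2^{-g-3}.\tag{4}$$

It follows that $|z_1|\le|\tau|+2(d-1)R+1<2^{p-1}$. So all the integers $k_j=2^{p-1}+z_j$ lie in $[0,2^p)$. Finally,

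$$w_0+2^{1-p}\sum_jk_jw_j=\theta^*+2^{1-p}w_1\Bigl(z_1+\sum_{j\ge2}z_ja_j-\tau\Bigr).$$

By (4), the last term is smaller than $2^{-g-p-2}$ in absolute value. This gives (3). ∎

**Lemma E.1.** *Suppose (2) holds and $\mathrm{SIVP}_\gamma$ in dimension $d$ has a randomized polynomial-time algorithm. Then the delayed-response task for $f$ has a pruning scheme with success probability $1-\delta$ and time $\mathrm{poly}(g,p,d,N,|f|,\log(1/\delta))$.*

**Proof.** *The design.* Apply Lemma 5.3 with $e$ equal to the go channel and $\Gamma=1$, so that the tolerance is a constant. Define

$$\chi_1=e\wedge\neg\mathrm{Prev}_1(e),\qquad\chi_{r+1}=\mathrm{Prev}_1(\chi_r).$$

The train $\chi_r$ spikes only at the $r$-th go step.

For each cue channel $i$, take a memory neuron with the following inputs:

- the cue $x_i$, with a weight at most $-1/2$;
- the train $\chi_p$, with weight $w_0$;
- $d$ private pattern neurons $\pi_1,\dots,\pi_d$, with weights $w_1,\dots,w_d\in[\omega,2\omega]$.

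The neuron $\pi_j$ is the OR of those $\chi_r$ for which $2^{r-1}$ occurs in the binary expansion of $k_j$. The numbers $w_j$ and $k_j$ are chosen separately for each $i$ so that (3) holds.

Before the last step, the potential of a memory neuron is at most $2\sum_{j\ge1}w_j\le4d\omega=\theta/2$, so it does not fire. If $x_i=0$, its last potential is the middle expression in (3), so it fires. If $x_i=1$, that potential is lowered by at least $2^{-g-p-1}$, so it does not fire.

The memory neurons are thus synchronous, and at the last step they present the bits $\neg x_i$. A circuit from Lemma 5.3(i) computes $f(x)$ from them.

*Finding the mask.* Include all possible edges $\chi_r\to\pi_j$, insert relays, and apply Lemma 5.1.

For each memory neuron, take from the pool of each edge out of $\pi_j$ the next unused element in $[\omega,2\omega]$. These elements are independent and uniform on that interval. Run the procedure of Lemma 6.1, and repeat with fresh elements until it reports success. With the required probability, $O(\log(2N/\delta))$ attempts suffice for every memory neuron, and pools of size $O(d\log(Nd/\delta))$ supply them.

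Next use Lemma 5.2 to obtain $w_0$ to accuracy $\omega/2$, and compute the $k_j$. Unused edges $\chi_r\to\pi_j$ receive the empty subset. All other weights need only constant accuracy, which Lemma 5.2 provides. A union bound completes the proof. ∎

**Proof of Theorem 6.2.** Take $d=\lceil\sqrt{2g}\rceil$ and use Fact A.3. The right-hand side of (2) is then $2\sqrt{2g}+O(\log g)$, which is at most $3\sqrt g$ for large $g$. Apply Lemma E.1. ∎

**Proof of Theorem 6.3.** (iii)⇒(ii). Take $d=\lceil g^{1/(1+\alpha)}\rceil$. The right-hand side of (2) is $O(d^\alpha+g/d+\log d)=O(g^{\alpha/(1+\alpha)})$. Apply Lemma E.1.

(ii)⇒(i). Recall is the delayed-response task with $N=1$ and $f(x)=\neg x$.

(i)⇒(iii). Given a large $n$, put $g=\lceil C_1n^{1+\alpha}\rceil$ for an integer $C_1$ to be chosen. The latency then satisfies

$$n^\alpha\le p\le2CC_1^{\alpha/(1+\alpha)}n^\alpha .$$

Since $\alpha/(1+\alpha)<1$, we can fix $C_1$ so large that $2p(n+1)\le g$. Put $Q=2^{2p}$.

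The scheme uses $M=\mathrm{poly}(n)$ weights, so $Z_0$ and $Z=3\sqrt n\,Z_0$ are at most $2^p\,\mathrm{poly}(n)$. For large $n$ we therefore have $3Z_0\le Q$ and $ZF(n)\le Q$. Hence

$$3Z_0\,2^{-g-1}\le Q\cdot Q^{-(n+1)}=Q^{-n},$$

which is condition (1). By Theorem 3.5, $\mathrm{SIS}(n,M+n,Q,Z)$ can be solved in polynomial time with probability at least $1/8$. Fact A.2 then gives a randomized polynomial-time algorithm for $\mathrm{SIVP}_\gamma$ with $\gamma=ZF(n)=2^{O(n^\alpha)}$. ∎
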